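# How Local Can Localized Training Be? Sharp Decay of the Team Q-function on a Network of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized training for mean-field multi-agent reinforcement learning (MARL) replaces the Q-function of each team by a function of its $k$-hop neighborhood. Gu, Guo, Wei and Xu bound the resulting error by $O(\gamma^{k/2})$, where $\gamma$ is the discount factor. This paper determines how far that bound can be improved.

The rate $\sqrt\gamma$ is optimal in general, and remains optimal for log-Lipschitz dynamics. For Lipschitz dynamics, however large the Lipschitz constant $L$, the true rate is $\gamma$. With $N$ agents the worst-case error is $\gamma^{k-\Gamma}$, where $\Gamma$ is asymptotic to
$$N,\qquad \frac{\sqrt{Lk\log(N/\sqrt k)}}{\log\log(N/\sqrt k)},\qquad \frac{k\log(1+L)}{\log k}$$
for small, intermediate and exponentially large populations, respectively. The upper bounds hold on every graph, and a single model of a two-lane road attains all three constants. The rate $\gamma$ also holds for energy-based neural team policies. Thus Lipschitz systems need asymptotically half the training radius previously guaranteed, and in the worst case no less.

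**Keywords:** Multi-Agent Reinforcement Learning, Mean-field Control, Exponential Decay, Lower Bounds

## 1 Introduction

In traffic routing and ride-sharing, many identical agents move on a graph and react to the population around them. Gu, Guo, Wei and Xu [5] model this as MARL on a *network of states*. They group the agents at each state into a team, and train each team's critic from data within $k$ hops. The input dimension of the critic can grow exponentially in $k$, so the radius needed for a given accuracy largely determines the cost of training.

Their Lemma 3.5 shows that the influence of states beyond $k$ hops is $O(\gamma^{k/2})$. An agent can see one hop behind itself and then move one hop ahead, so information travels at most two hops per step. For a *network of agents*, this finite-propagation argument appears in Qu, Wierman and Li [9]. It was extended by Lin, Qu, Huang and Wierman [7] and recently to continuous spaces by Wang, Dai, Yu and Ren [11]. The resulting rate deteriorates as the observation radius grows. A second approach, taken by Qu, Lin, Wierman and Li [8] and by Chakraborty, Rege, Monteleoni and Chen [3], obtains decay by assuming that interactions are weak.

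Neither approach uses the fact that a network of states has total mass one. To outrun the agents by many hops, a signal must pass through many groups of agents. Most of these groups have little mass, and under Lipschitz dynamics a light group transmits weakly. A heavy group can amplify the signal again, but this takes both mass and time.

**Our work.** We solve this trade-off, allowing agents to sense $R$ hops; the model of [5] has $R=1$. For $L$-Lipschitz systems, write the worst-case truncation error as $\gamma^{k-R\Gamma}$ and put $\Lambda=\log(N/\sqrt k)$. Theorem 5.1 shows that
$$
\Gamma\sim
\begin{cases}
N, & 1\ll N\ll \sqrt k,\\[2pt]
\sqrt{Lk\Lambda}/\log\Lambda, & \sqrt k\ll N\le e^{o(k)},\\[2pt]
k\log(1+L)/\log k, & N\ge (1+L)^k .
\end{cases}
$$
In particular, the decay rate is $\gamma$ for every $L$ and $R$, uniformly in $N$ and the graph. Theorem 5.2 shows that this is sensitive to regularity. The modulus of continuity $Lv\log^\alpha(e/v)$ gives exactly the rate $\gamma^{1/(1+\alpha R)}$ for $0<\alpha\le1$.

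**Our contribution.** The results add to two lines of research.

The first is localized MARL. We improve the exponent of [5] under the kind of Lipschitz assumption that is usual in mean-field control (e.g., [4]), with no weak-interaction, mixing or degree condition. The matching lower bounds apply to every critic with $k$-hop input.

The second is information propagation in particle systems. Exponential propagation bounds are well developed for quantum particles (Schuch, Harrison, Osborne and Eisert [10]), and Kuwahara, Vu and Saito [6] separate the speed of information from that of transport for bosons. We use the standard disagreement coupling (see van den Berg and Maes [1]). The idea that a front of $N$ particles has an active window of logarithmic width goes back to Brunet and Derrida [2]. To our knowledge, the mass-dependent potential of Section 3, the construction of Section 4 and the resulting asymptotics are new.

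**Notation.** Logarithms are natural, TV is total variation distance, and $x_+=\max\{x,0\}$. Asymptotic notation refers to $k\to\infty$ with $\gamma$, $R$ and the modulus fixed. The population $N$ may depend on $k$.

## 2 Mean-field MARL on a Network of States

### 2.1 Review of the Model

Let $\mathcal S$ be a finite connected graph with distance $d$, and let $\mathcal N_x^k=\{y:d(x,y)\le k\}$. The action set $\mathcal A$ is finite, $\gamma\in(0,1)$, and $\mu_t$ is the empirical state distribution of the $N$ agents.

An agent at $x$ draws $a\sim\pi(\cdot|x,\mu_t)$, collects $r(x,\mu_t,a)\in[0,1]$, and moves to a state of $\mathcal N_x^1$ drawn from $P(\cdot|x,\mu_t,a)$. Different agents draw independently. The functions $\pi,r,P$ depend on $\mu_t$ only through its restriction to $\mathcal N_x^R$, where $R\ge1$ is an integer.

Let $h_t(x)$ be the empirical action distribution at $x$. The team Q-function of state $s$ is
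$$
Q_s(\mu,h)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\mu_t(s)\sum_a r(s,\mu_t,a)\,h_t(s)(a)\ \Big|\ \mu_0=\mu,\ h_0=h\Big].
$$
The factor $\mu_t(s)$ makes the team rewards add up to the average reward of the agents. It appears in Appendix A of [5], though not in equation (3.6) there. Remark D.2 treats other team rewards.

### 2.2 Truncation Error

For $k\ge R$, let $\operatorname{osc}_k(Q_s)$ be the maximum of $|Q_s(\mu,h)-Q_s(\tilde\mu,\tilde h)|$ over pairs that agree on $\mathcal N_s^k$. The localized Q-functions of [5] are averages over such pairs, so their uniform error is at most $\operatorname{osc}_k(Q_s)$. Conversely, *every* function of the $k$-hop data has uniform error at least $\frac12\operatorname{osc}_k(Q_s)$.

Put
$$P^\pi(\cdot|x,\mu)=\sum_a\pi(a|x,\mu)P(\cdot|x,\mu,a),\qquad r^\pi(x,\mu)=\sum_a\pi(a|x,\mu)r(x,\mu,a),$$
$$\delta_x(\mu,\tilde\mu)=\max_{B\subset\mathcal N_x^R}\Big|\sum_{y\in B}\big(\mu(y)-\tilde\mu(y)\big)\Big|.$$
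The last quantity is within a factor two of the $\ell^1$ distance on $\mathcal N_x^R$.

**Definition 2.1.** Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing and subadditive, with $\omega(0)=0$. A system has *modulus* $\omega$ if replacing $\mu$ by $\tilde\mu$ changes each of $P(\cdot|x,\mu,a)$, $P^\pi(\cdot|x,\mu)$ and $r^\pi(x,\mu)$ by at most $\omega(\delta_x(\mu,\tilde\mu))$, with kernels measured in TV. Let $\operatorname{Err}_\omega(k,N)$ be the supremum of $\operatorname{osc}_k(Q_s)$ over all graphs, states $s$ and $N$-agent systems with modulus $\omega$.

Every system has modulus $\omega_*(v)=\mathbf 1\{v>0\}$. A system is *$L$-Lipschitz*, for $L>0$, if it has modulus $\omega(v)=Lv$. This holds when $P,r,\pi$ are each $L/2$-Lipschitz. For this modulus, define $\Gamma(k,N)$ by
$$\operatorname{Err}_\omega(k,N)=\gamma^{\,k-R\,\Gamma(k,N)}.$$

## 3 Analysis of Information Propagation

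The upper bounds have three components: a coupling that records which agents are affected, a potential that expresses conservation of mass, and bounds on the growth of that potential.

### 3.1 Coupling and Leads

Fix $s$ and two initial pairs that agree on $\mathcal N_s^k$. Label the agents so that those inside this ball have the same state and action in both systems. The remaining agents form the initial set $D_0$ of *marked* agents.

Let $X_t^i,\tilde X_t^i$ be the two copies of agent $i$, and let $\mathcal F_t$ be the history up to the time-$t$ states. Given $\mathcal F_t$, move the pairs independently, using $P$ at time zero and $P^\pi$ afterwards. Couple the two moves of each unmarked agent maximally. An agent is marked permanently once its copies differ, and $D_t$ is the marked set at time $t$.

Define the *lead* of agent $i$ by
$$\ell_i(t)=\frac{k+1-t-\min\{d(X_t^i,s),d(\tilde X_t^i,s)\}}{R}.$$
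It measures, in units of $R$, how far the agent is ahead of a traveler who starts at distance $k+1$ and heads straight for $s$. Set
$$u_t=\frac{k+1-R-t}{R},\qquad Z_t=|\{j\in D_t:\ell_j(t)\ge u_t\}|,$$
$$n_i(t)=|\{j\in D_t:\ell_i(t)\le\ell_j(t)+1\}|.$$

**Lemma 3.1.** For a system with modulus $\omega$:

(a) Each $\ell_i(t)$ is nonincreasing in $t$, and $\ell_i(0)\le0$ for $i\in D_0$.

(b) If $i\notin D_t$, then $\mathbb P(i\in D_{t+1}\mid\mathcal F_t)\le\omega(n_i(t)/N)$.

(c) $|Q_s(\mu,h)-Q_s(\tilde\mu,\tilde h)|\le\sum_{t\ge1}\gamma^t\,\mathbb E\min\{1,\,Z_t/N+\omega(Z_t/N)\}$.

(d) Almost surely, $Z_t=0$ for all $t<\max\{\frac{k+1-R}{R+1},\,k+1-RN\}$.

### 3.2 A Mass-Dependent Potential

Fix $\beta>1$ and $b>0$. Let $F_t(v)=|\{i:\ell_i(t)>v\}|/N$ be the mass strictly ahead of lead $v$. Define
$$W_t(u)=\inf_{v\ge u}\beta^v e^{bF_t(v)},\qquad w_i(t)=W_t(\ell_i(t)),$$
$$\Phi_0=Ne^b,\qquad \Phi_{t+1}=\Phi_t+\sum_{i\in D_{t+1}\setminus D_t}w_i(t).$$
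The factor $\beta^v$ credits the signal for gaining lead. The factor $e^{bF_t(v)}$ charges it for the mass it has overtaken.

**Lemma 3.2.** (a) $W_t(u)$ is nondecreasing in $u$ and nonincreasing in $t$. Moreover,
$$\beta^u\le W_t(u)\le e^b\beta^u,\qquad W_t(u+1)\le\beta W_t(u),\qquad \Phi_t\ge\sum_{j\in D_t}w_j(t)\ge\beta^{u_t}Z_t.$$

(b) For every set $I$ of agents,
$$\frac1N\sum_{i\in I}n_i(t)\,w_i(t)\le\Big(\frac{|I|}N+\frac\beta b\Big)\Phi_t.$$

With the plain weight $\beta^u$, the corresponding bound in (b) would be of order $\beta\Phi_t$. The mass term replaces $\beta$ by $\beta/b$, at the one-time price $e^b$. This lets $\beta$ grow with $k$. Both lemmas are proved in Appendix A.

### 3.3 Growth of the Potential

**Proposition 3.3.** Consider an $L$-Lipschitz system, and let $1\le t\le k$ and $\beta>1$.

(a) For every $b>0$, $\ \mathbb E[Z_t/N]\le\beta^{-u_t}e^b(1+L+L\beta/b)^t$.

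(b) If $\Lambda=\log(N/\sqrt k)\ge0$, then $\mathbb E[Z_t/N]\le(\beta^{-u_t}e^G)^{1/2}$, where
$$G=\sqrt k+\sqrt{Lk(\Lambda+\log\beta+3)}+2\sqrt{Lk\beta}.$$

Part (b) uses the finiteness of the population. An agent matters to the growth of $\Phi_t$ only while $\log\Phi_t$ crosses a window of length about $\Lambda$. The proof is in Appendix B.

## 4 Design of the Extremal System

**The two-lane road.** Let $\mathcal S=\{0,\dots,k+1\}\times\{0,1\}$, with coordinates *position* and *lane*. Two distinct states are adjacent if their positions differ by at most one, so the maximum degree is five. There is a single action. The reward is one at $s=(0,1)$ and zero elsewhere.

An agent at position $x$ moves to position $\max\{x-1,0\}$. Agents in lane 1 stay in lane 1. An agent in lane 0 switches to lane 1 with probability $\min\{1,\omega(v)\}$, where $v$ is the mass in lane 1 within $R$ positions. By subadditivity, the road has modulus $\omega$. For $R=1$ it is an instance of the model of [5].

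**Initialization.** Divide the agents into platoons $0,\dots,J$, where $T:=k+1-RJ\ge1$. Platoon $p$ starts at position $k+1-Rp$. Under $\tilde\mu$ everyone starts in lane 0, so $Q_s=0$. Under $\mu$, platoon 0 starts in lane 1 instead. These distributions agree on $\mathcal N_s^k$.

Let $A_p(t)$ count the lane-1 agents of platoon $p$ under $\mu$. Before time $T$, a lane-0 agent of platoon $p\ge1$ switches with probability at least
$$\min\{1,\ \omega((A_{p-1}(t)+A_p(t))/N)\}.\tag{4.1}$$
Platoon $J$ reaches position zero at time $T$. Hence
$$\operatorname{Err}_\omega(k,N)\ge\gamma^{\,k+1-RJ}\,\mathbb E[A_J(T)/N].\tag{4.2}$$

**Relays and amplifiers.** Only the platoon sizes remain to be chosen. Small platoons relay the signal forward and weaken it. Large platoons restore it, because their members imitate each other.

**Proposition 4.1.** Let $\omega(v)=Lv$.

(a) If $N\to\infty$ and $N=O(\sqrt k)$, then $\Gamma(k,N)\ge\min\{N,Lk/(4N)\}-O(\log N)$.

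(b) Fix $\eta\in(0,\frac14)$. Let an integer $M\ge1$ and a real $\lambda\to\infty$ depend on $k$ and satisfy
$$\lambda\le\log(N/\sqrt k),\qquad M\lambda\le(1-\eta)\,k\log\Big(1+\frac{(1-\eta)L}{M}\Big).\tag{4.3}$$
Then $\Gamma(k,N)\ge(1-o(1))\,M\lambda/\log\lambda-O(\log k)$.

In (b) there are $M$ amplifiers. Each recovers a factor of about $e^\lambda$, which pays for about $\lambda/\log\lambda$ relays. The first condition in (4.3) keeps the signal from dying out, and the second leaves enough time to amplify it. The proof is in Appendix C.

## 5 Sharp Decay of the Team Q-function

**Lipschitz systems.** The bounds of the last two sections match.

**Theorem 5.1.** Let $k\to\infty$, $N=N(k)$ and $\Lambda=\log(N/\sqrt k)$.

(i) If $N\to\infty$ and $N=o(\sqrt k)$, then $\Gamma(k,N)\sim N$.

(ii) If $N/\sqrt k\to\infty$ and $\log N=o(k)$, then $\Gamma(k,N)\sim\sqrt{Lk\Lambda}/\log\Lambda$.

(iii) If $N\ge(1+L)^k$, then $\Gamma(k,N)\sim k\log(1+L)/\log k$. The upper bound in this case holds uniformly over all $N\ge1$.

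In the two transition windows, $\Gamma=\Theta(\sqrt k)$ if $N=\Theta(\sqrt k)$, and $\Gamma=\Theta(k/\log k)$ if $\log N=\Theta(k)$.

**Weaker regularity.** A logarithmic loss of regularity changes the rate itself.

**Theorem 5.2.** (a) Let $0<\alpha\le1$ and $\omega_\alpha(v)=Lv\log^\alpha(e/v)$. Then
$$\lim_{k\to\infty}\Big(\sup_N\operatorname{Err}_{\omega_\alpha}(k,N)\Big)^{1/k}=\gamma^{1/(1+\alpha R)}.$$

(b) If $k\ge R$ and $N\ge k+1$, then
$$\tfrac12\gamma^{\frac{k+1}{R+1}+R}\le\operatorname{Err}_{\omega_*}(k,N)\le\tfrac1{1-\gamma}\gamma^{\frac{k+1-R}{R+1}}.$$

For $R=1$, every rate between $\gamma$ and $\sqrt\gamma$ therefore occurs. The rate of [5] cannot be improved for log-Lipschitz systems, and hence not for any Hölder exponent below one.

These results determine the training radius. Put $H=\log\varepsilon/\log\gamma$. As $\varepsilon\to0$, the smallest radius that guarantees error $\varepsilon$ for all $L$-Lipschitz systems is
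$$H+(1+o(1))\,R\log(1+L)\,\frac H{\log H}.$$
Without regularity it is $(R+1+o(1))H$. For $R=1$ on a regular tree of degree at least three, halving the radius takes the critic's input dimension to roughly its square root.

**Energy-based team policies.** The actor of [5] does not draw actions independently across agents. Independently at each occupied state $x$, it draws an empirical action distribution $h(x)$ of $N\mu(x)$ agents with probability proportional to $\exp f_x(\mu(x),h(x))$. The improved rate holds here as well.

**Theorem 5.3.** Suppose that $P(\cdot|x,\mu,a)$ and $r(x,\mu,a)$ are $L$-Lipschitz for $\delta_x$, and that every $f_x$ is $L_f$-Lipschitz for the $\ell^1$ norm. Under the energy-based policy, uniformly in $N$ and the graph,
$$\operatorname{osc}_k(Q_s)\le\gamma^{\,k-(1+o(1))R\log(1+L+12L_f)\,k/\log k}.$$

A ReLU network with parameters in a bounded set satisfies the condition on $f_x$. For such systems, this bound replaces the $O(\gamma^{k/2})$ localization error in Proposition 3.6 of [5], and therefore in the policy-gradient bound of Lemma 4.2 there.

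**Remark 5.4.** As in Definition 3.4 of [5], the error is a worst case over initial distributions. Its average under a particular stationary distribution may be smaller. The leading constants in the two transition windows are not determined here.

The three theorems are proved in Appendix D.

# Appendix

## A Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** (a) Each copy moves at most one hop per step. Both copies of an agent in $D_0$ start at distance at least $k+1$ from $s$.

(b) The quantity $N\delta_x(\mu_t,\tilde\mu_t)$ is at most the number of marked agents with a copy in $\mathcal N_x^R$. If the unmarked agent $i$ is at $x$, every such agent $j$ has $\ell_j(t)\ge\ell_i(t)-1$. Thus $\delta_x\le n_i(t)/N$, and maximal coupling gives the claim.

(c) The rewards at time zero agree, since $k\ge R$. For $t\ge1$, the conditional expected team reward is $\mu_t(s)r^\pi(s,\mu_t)\in[0,1]$. Its values in the two systems differ by at most $\delta_s+\omega(\delta_s)$. A marked agent has a copy in $\mathcal N_s^R$ exactly when its lead is at least $u_t$, so $\delta_s\le Z_t/N$.

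(d) If $D_0$ is empty, no agent is ever marked. Otherwise, by (a) and (b), the largest lead in $D_t$ starts at or below zero. It rises by at most one per step, and only when a new agent is marked. It is therefore at most $\min\{t,N-1\}$. Hence $Z_t>0$ requires $u_t\le\min\{t,N-1\}$, which rearranges to the claim. ∎

**Proof of Lemma 3.2.** (a) The function $F_t(v)$ takes values in $[0,1]$ and is nonincreasing in both $v$ and $t$. This gives the monotonicity of $W$ and its two-sided bound. Replacing $v$ by $v+1$ in the infimum gives $W_t(u+1)\le\beta W_t(u)$.

Since leads are nonincreasing, each $w_i(t)$ is nonincreasing in $t$. Also $w_i(0)\le e^b$ on $D_0$. Therefore $\Phi_t\ge\sum_{j\in D_t}w_j(t)$. Each agent counted by $Z_t$ has weight at least $\beta^{u_t}$.

(b) Drop $t$ from the notation and fix $j\in D_t$. The function $F$ is lower semicontinuous and $\beta^v\to\infty$, so $w_j=\beta^ve^{bF(v)}$ for some $v\ge\ell_j$. If $\ell_i\le v$, then $w_i\le w_j$.

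List the agents with $v<\ell_i\le\ell_j+1$ in nondecreasing order of lead. For the $q$-th of them, $F(v)-F(\ell_i)\ge q/N$ and $\ell_i\le v+1$. Thus
$$w_i\le\beta^{\ell_i}e^{bF(\ell_i)}\le\beta w_je^{-bq/N}.$$
Since $\sum_{q\ge1}e^{-bq/N}\le N/b$,
$$\frac1N\sum_{i\in I:\ \ell_i\le\ell_j+1}w_i\le\Big(\frac{|I|}N+\frac\beta b\Big)w_j.$$
Sum over $j\in D_t$ and apply (a). ∎

## B Proof of Proposition 3.3

By Lemmas 3.1(b) and 3.2(b), every $\mathcal F_t$-measurable set $I$ of unmarked agents satisfies
$$\mathbb E\Big[\sum_{i\in I\cap D_{t+1}}w_i(t)\,\Big|\,\mathcal F_t\Big]\le L\Big(\frac{|I|}N+\frac\beta b\Big)\Phi_t.\tag{B.1}$$
Taking all unmarked agents gives $\mathbb E\Phi_t\le Ne^b(1+L+L\beta/b)^t$. Together with $Z_t\le\beta^{-u_t}\Phi_t$, this proves (a). The proof of (b) has three steps.

*Step 1: the active window.* Define
$$I_t=\{i\notin D_t:e^{-\Lambda}\Phi_t<w_i(t)\le\beta\Phi_t\},\qquad m_t=|I_t|/N,$$
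$$Y_t=\Phi_t^{-1}\sum_{i\in I_t\cap D_{t+1}}w_i(t),\qquad \Delta_t=\log(1+Y_t).$$
If $n_i(t)>0$, then $w_i(t)\le\beta w_j(t)\le\beta\Phi_t$ for some $j\in D_t$. So, almost surely, a newly marked agent outside $I_t$ has weight at most $e^{-\Lambda}\Phi_t$. Hence
$$\Delta_t\le\log\frac{\Phi_{t+1}}{\Phi_t}\le\Delta_t+e^{-\Lambda}|D_{t+1}\setminus D_t|.$$
Each agent is marked at most once, and $Ne^{-\Lambda}=\sqrt k$. It follows that
$$\log\frac{\Phi_k}{\Phi_0}\le\sqrt k+\sum_{t<k}\Delta_t.\tag{B.2}$$

*Step 2: a pathwise budget.* Fix an agent $i$. The quantity $\log(\Phi_t/w_i(t))$ increases by at least $\Delta_t\ge0$ at step $t$. It lies in $[-\log\beta,\Lambda)$ whenever $i\in I_t$. So the sum of $\Delta_t$ over the times $t<k$ with $i\in I_t$, omitting the last such time, is at most $\Lambda+\log\beta$.

Truncate each term at 3, restore the last term, and average over $i$. This gives
$$\sum_{t<k}m_t\min\{\Delta_t,3\}\le\Lambda':=\Lambda+\log\beta+3.\tag{B.3}$$

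*Step 3: an exponential moment.* For $\kappa>0$, put
$$c_t=\kappa m_t,\qquad \xi_t=\Delta_t-c_t\min\{\Delta_t,3\},\qquad \psi(c)=\max\{1-c,\ e^{-3c/2}\}.$$
If $\Delta_t\le3$, then
$$e^{\xi_t/2}=(1+Y_t)^{(1-c_t)/2}\le1+\tfrac12(1-c_t)_+Y_t.$$
If $\Delta_t>3$, then
$$e^{\xi_t/2}=e^{-3c_t/2}(1+Y_t)^{1/2}\le1+\tfrac12e^{-3c_t/2}Y_t.$$
In both cases $e^{\xi_t/2}\le1+\frac12\psi(c_t)Y_t$.

For $c\ge0$ we have $\psi(c)\le1$ and $c\psi(c)\le\max\{\frac14,\frac2{3e}\}=\frac14$. Thus (B.1) yields
$$\mathbb E[e^{\xi_t/2}\mid\mathcal F_t]\le1+\frac L2\Big(\frac1{4\kappa}+\frac\beta b\Big).$$
By (B.2) and (B.3), $\log(\Phi_k/\Phi_0)\le\sqrt k+\kappa\Lambda'+\sum_{t<k}\xi_t$. Iterating the conditional bound gives
$$\mathbb E\big[(\Phi_k/N)^{1/2}\big]\le\exp\Big\{\frac12\Big(b+\sqrt k+\kappa\Lambda'+\frac{Lk}{4\kappa}+\frac{Lk\beta}b\Big)\Big\}.$$
With $b=\sqrt{Lk\beta}$ and $\kappa=\sqrt{Lk/(4\Lambda')}$, the right side equals $e^{G/2}$. Finally, for $t\le k$,
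$$Z_t/N\le(Z_t/N)^{1/2}\le(\beta^{-u_t}\Phi_k/N)^{1/2}.\qquad∎$$

## C Proof of Proposition 4.1

(a) Take $J=\min\{N-1,\lfloor Lk/(4N)\rfloor\}$. Put one agent in each of the platoons $1,\dots,J$, and the rest in platoon 0.

For large $k$, once platoon $p-1$ has an agent in lane 1, platoon $p$ switches with probability at least $L/N$ per step. The total waiting time is dominated by a sum of geometric variables, and this sum has mean $JN/L\le k/4$. Since $T\ge k/2$, Markov's inequality gives $\mathbb P(A_J(T)=1)\ge\frac12$. Now (4.2) gives $\operatorname{Err}_\omega\ge\gamma^{k+1-RJ}/(2N)$, as required.

(b) All inequalities below are for large $k$.

*Step 1: parameters.* Set
$$K=\Big\lfloor\frac\lambda{\log\lambda}\Big\rfloor-2,\qquad J=MK,\qquad y_q=\frac{N}{\sqrt k\,\lambda^{q+1}}\quad(0\le q\le K),$$
$$\tau=\Big\lceil\sqrt{\frac{k\log\lambda}\lambda}\Big\rceil,\qquad n=\Big\lceil N\sqrt{\frac{\log\lambda}{k\lambda}}\Big\rceil.$$
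Since $\lambda^{K+2}\le e^\lambda\le N/\sqrt k$, every $y_q$ is at least $\lambda$. Condition (4.3) implies $M^2\lambda\le Lk$. Hence $\lambda\le Lk$ and $J\le\sqrt{Lk\lambda}/\log\lambda$, so $J$ is both $o(k)$ and $o(N)$. Consequently,
$$J\tau=o(k),\quad Jn=o(N),\quad \frac{n\tau}N\ge\frac{\log\lambda}\lambda,\quad \frac{\tau y_0}N\to0,\quad \frac{My_0}N\to0.\tag{C.1}$$

Platoons $K,2K,\dots,MK$ are the amplifiers, each of size $\lceil(1-\eta/2)N/M\rceil\ge n$. The other platoons with positive index have size $n$. Platoon 0 receives the remaining $(\eta/2-o(1))N\ge y_0$ agents.

We follow the process through $M$ stages. A stage begins with at least $y_0$ lane-1 agents in platoon 0 or in the preceding amplifier. It consists of $K$ relay periods followed by one amplification period. Each estimate below is conditional on the past and on the success of all earlier periods.

*Step 2: a relay period.* Suppose a platoon has at least $y_{q-1}$ agents in lane 1, and wait $\tau$ steps. By (4.1), the lane-1 count of the next platoon dominates a binomial variable with $n$ trials and success probability
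$$1-(1-Ly_{q-1}/N)^\tau\ge\frac{L\tau y_{q-1}}{2N}.$$
By (C.1), its mean is at least $\frac12Ly_q\log\lambda\ge2y_q$. Its variance is at most its mean. By Chebyshev's inequality, the count reaches $y_q$ with probability at least $1-2/\lambda$.

*Step 3: an amplification period.* After $K$ successful relays, the amplifier has at least $y_K$ agents in lane 1. While it has fewer than $y_0$, at least $n'=\lceil(1-\eta)N/M\rceil$ of its agents are in lane 0. So, until the count reaches $y_0$, it dominates the process
$$U_0=\lceil y_K\rceil,\qquad U_{t+1}=U_t+\operatorname{Bin}(n',LU_t/N),$$
stopped at $\sigma=\min\{t:U_t\ge y_0\}$.

Put $g=Ln'/N$ and $\theta=\lceil\lambda/\log(1+g)\rceil$. Then $V_t=U_{t\wedge\sigma}(1+g)^{-(t\wedge\sigma)}$ is a martingale. Its increment at time $t$ has conditional variance at most $gV_t(1+g)^{-t-2}$. Summing gives $\operatorname{Var}V_\theta\le U_0$.

On the event $\sigma>\theta$,
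$$V_\theta<y_0e^{-\lambda}\le y_K/\lambda^2\le U_0/2.$$
By Chebyshev's inequality this event has probability at most $4/U_0\le4/\lambda$. Outside it, the amplifier reaches $y_0$ within $\theta$ steps.

*Step 4: conclusion.* Since $g\ge(1-\eta)L/M$, (4.3) and (C.1) bound the total time by
$$J\tau+M\theta\le(1-\eta)k+o(k)\le T.$$
All periods succeed with probability at least $(1-4/\lambda)^{J+M}=e^{-o(J)}$. By (4.2),
$$\operatorname{Err}_\omega(k,N)\ge\gamma^{k+1-RJ}\,\frac{e^{-o(J)}}{\lambda\sqrt k}.$$
The claim follows from $J\sim M\lambda/\log\lambda$ and $\lambda\le Lk$. ∎

## D Proofs of Theorems 5.1–5.3

### D.1 Proof of Theorem 5.1

**Lemma D.1.** Let $u\ge0$ and $B\ge(2/\gamma)^R$. Suppose $p_t\in[0,1]$ for all $t$, and $p_t\le B^{u-u_t}$ for $1\le t\le k$. Then $\sum_{t\ge1}\gamma^tp_t\le C\gamma^{k-Ru}$, where $C$ depends only on $\gamma$ and $R$.

*Proof.* Let $t^*=k+1-R-Ru\le k$, so that $u_t-u=(t^*-t)/R$. For $t\le t^*$ we have $\gamma^tp_t\le\gamma^{t^*}2^{-(t^*-t)}$, and these terms sum to at most $2\gamma^{t^*}$. The other terms sum to at most $\gamma^{t^*}/(1-\gamma)$. ∎

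*Upper bounds.* Lemma 3.1(c,d) gives $\Gamma\le N+O(1)$. This covers (i) and the first transition window.

Lemma 3.1(c) also bounds the error by $(1+L)\sum_t\gamma^tp_t$, with $p_t=\mathbb E[Z_t/N]$. So $\Gamma\le u+O(1)$ whenever Lemma D.1 applies.

In Proposition 3.3(a), take $b=k/\log k$ and $\beta=k/\log^2k$. Lemma D.1 applies for every $N$, with $B=\beta$ and
$$u=\frac{b+k\log(1+L+L/\log k)}{\log\beta}\sim\frac{k\log(1+L)}{\log k}.$$
This covers (iii) and the second window.

For (ii), take $\beta=\Lambda/\log\Lambda$ in Proposition 3.3(b). Lemma D.1 applies with $B=\sqrt\beta$ and $u=G/\log\beta\sim\sqrt{Lk\Lambda}/\log\Lambda$.

*Lower bounds.* Proposition 4.1(a) covers (i) and the first window.

For (ii), take $\lambda=\Lambda$ and $M=\lfloor(1-2\eta)\sqrt{Lk/\Lambda}\rfloor$, which tends to infinity. Then $M^2\lambda\le(1-2\eta)^2Lk$, while $M\log(1+(1-\eta)L/M)\to(1-\eta)L$. So (4.3) holds for large $k$, and
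$$\Gamma\ge(1-2\eta-o(1))\sqrt{Lk\Lambda}/\log\Lambda.$$
Let $\eta\to0$.

For (iii) and the second window, take $M=1$ and
$$\lambda=\min\{\Lambda,\ (1-\eta)k\log(1+(1-\eta)L)\}=\Theta(k).$$
Proposition 4.1(b) gives $\Gamma\ge(1-o(1))\lambda/\log k$. Under (iii), the minimum is eventually its second entry, and we let $\eta\to0$. ∎

**Remark D.2.** The upper bounds in (i) and (ii) hold for any $[0,1]$-valued team reward that depends on $h(s)$ and on $\mu$ restricted to $\mathcal N_s^R$. The expected reward difference at time $t$ is then at most $p_t=\mathbb P(Z_t>0)$. Case (i) is unchanged. In case (ii), the bound $p_t\le N\,\mathbb E[Z_t/N]$ increases $u$ by $2\log N/\log\beta=o(u)$.

### D.2 Proof of Theorem 5.2

The function $\omega_\alpha$ is nondecreasing and $\omega_\alpha(v)/v$ is nonincreasing, so it is a modulus. Fix $\eta\in(0,1)$.

*Upper bound in (a).* Put $\epsilon=e^{1-k\log^2k}$ and $L'=L(k\log^2k)^\alpha=k^{\alpha+o(1)}$. Considering $v\ge\epsilon$ and $v<\epsilon$ separately gives $\omega_\alpha(v)\le L'(v+\epsilon)$.

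Take $\beta=b=k$. All leads are at most $k+1$, so for large $k$,
$$\epsilon\sum_iw_i(t)\le\epsilon k^{k+1}\Phi_0\le\Phi_t.$$
Lemmas 3.1(b) and 3.2(b) now give $\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le(1+3L')\Phi_t$. Uniformly in $N$ and $t\le k$,
$$\mathbb E[Z_t/N]\le k^{-u_t}e^k(1+3L')^t=k^{\alpha t-u_t+o(k)}.$$
Let $t_0=(1-\eta)k/(1+\alpha R)$. For $t\le t_0$ we have $u_t-\alpha t\ge\eta k/R-1$. These times contribute at most $k^{-\eta k/R+o(k)}+kL'\epsilon$ in Lemma 3.1(c), which is smaller than any exponential in $k$. The later times contribute at most $\gamma^{t_0}/(1-\gamma)$. Take $k$-th roots and let $\eta\to0$.

*Lower bound in (a).* Use the road with $J=\lfloor(1-\eta)\alpha k/(1+\alpha R)\rfloor$. Give mass $m_p=1/(2J)$ to each platoon $p<J$, and mass $m_J=1/2$ to the last.

Fix $k$ and let $N\to\infty$ through multiples of $2J$. By induction on $t$, the law of large numbers and continuity of $\omega_\alpha$ show that $A_p(t)/N$ converges in probability to a constant $a_p(t)$. By (4.1), for $p\ge1$ and $t<T$,
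$$a_p(t+1)\ge a_p(t)+(m_p-a_p(t))\min\{1,\omega_\alpha(a_{p-1}(t)+a_p(t))\}.\tag{D.1}$$

Let $g=\min\{1,L/2\}\,k^{\alpha-1}\le1$. For large $k$ and $v\le e^{-k}$, we have $\min\{1,\omega_\alpha(v)\}\ge Lk^\alpha v$. Since $m_p\ge1/(2k)$, induction on $p$ gives $a_p(p)\ge e^{-k}g^p$. Hence
$$\log\frac1{a_J(J)}\le(1-\alpha)J\log k+O(k).$$

While $a=a_J(t)\le1/4$, (D.1) multiplies it at each step by at least
$$1+\tfrac14\min\{1/a,\ L\log^\alpha(e/a)\}.$$
This factor is at least $k^{\alpha-o(1)}$ while $a\le e^{-k/\log k}$. That phase lasts at most $(1-\alpha)J/\alpha+o(k)$ steps. Afterwards the factor is at least $1+\min\{1,L\}/4$, so $O(k/\log k)$ further steps bring $a$ to $1/4$.

The total time is at most $J/\alpha+o(k)$. This is at most $T$, because $J(1/\alpha+R)\le(1-\eta)k$. By (4.2), $\sup_N\operatorname{Err}_{\omega_\alpha}\ge\gamma^{k+1-RJ}/4$. Take $k$-th roots and let $\eta\to0$.

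*Part (b).* The upper bound is Lemma 3.1(c,d). For the lower bound, take $J=\lfloor(k+1)/(R+1)\rfloor$. Put one agent in each platoon $p<J$, and the other $N-J\ge N/2$ agents in platoon $J$. Under $\omega_*$, platoon $p$ is entirely in lane 1 by time $p$. Since $J\le T\le\frac{k+1}{R+1}+R$, (4.2) gives the claim. ∎

### D.3 Proof of Theorem 5.3

*Step 1: sensitivity to the team size.* After drawing $h(x)$, assign the actions to the agents at $x$ uniformly at random.

We use the classical Bayes–Laplace representation. Under a law $\mathbb Q$, draw a uniform point of the simplex over $\mathcal A$, and then draw $a_1,a_2,\dots$ independently from it. This sequence is exchangeable, and the empirical distribution $h_m$ of its first $m$ terms is uniform over its possible values. So the actions of a team of size $m$ have the law of $(a_1,\dots,a_m)$ under
$$d\mathbb Q_m\propto e^{f_x(m/N,h_m)}\,d\mathbb Q.$$

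For $1\le m<N$, we have $\|h_{m+1}-h_m\|_1\le2/(m+1)$ and $1/N\le1/(m+1)$. Consecutive exponents therefore differ by at most $3L_f/(m+1)$. Including the normalizing constants, $d\mathbb Q_{m+1}/d\mathbb Q_m\ge e^{-6L_f/(m+1)}$. Hence
$$\operatorname{TV}(\mathbb Q_m,\mathbb Q_{m+1})\le\frac{6L_f}{m+1}.\tag{D.2}$$

*Step 2: coupling the actions.* At a time $t\ge1$, suppose $x$ holds $n_0\ge1$ unmarked agents, and $q_x$ marked agents have a copy there. The two team sizes are at least $n_0$ and differ by at most $q_x$. By exchangeability and (D.2), the two joint laws of the unmarked agents' actions are within $6L_fq_x/n_0$ in TV.

Couple these laws maximally, and complete each team's actions from its conditional law. Do this independently over states. The expected number of unmarked agents at $x$ whose actions differ is at most $6L_fq_x$. Add those agents to $D_{t+1}$. Couple the transitions of the other unmarked agents maximally, marking them if their next states differ.

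*Step 3: the potential.* Lemmas 3.1(a) and 3.2 are pathwise statements and remain valid. If the unmarked agent $i$ is at $x$ and the marked agent $j$ has a copy there, then $\ell_i\le\ell_j$, so $w_i\le w_j$. Each marked agent has two copies. Action disagreements therefore add at most $12L_f\Phi_t$ to the potential in conditional expectation. Transition disagreements are bounded as in (B.1). Thus
$$\mathbb E[Z_t/N]\le\beta^{-u_t}e^b(1+L+12L_f+L\beta/b)^t.$$

Given $\mathcal F_t$, the expected reward difference at $s$ is at most $(1+6L_f+L)Z_t/N$. The three terms come from marked agents, unmarked agents with different actions, and unmarked agents with equal actions. Apply Lemma D.1 with $b=k/\log k$ and $B=\beta=k/\log^2k$. ∎
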